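# THE BIRNBAUM–MARSHALL INEQUALITY FOR SUBMARTINGALES WITH MULTIDIMENSIONAL TIME

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a nonnegative submartingale on a $k$-dimensional grid with a commuting filtration, and let $p>1$. We determine in several situations whether the maximum of $Y/r$ is controlled, as it is for $k=1$, by the integral of $r^{-p}$ against $EY^p$. For $k=2$ this holds for every nondecreasing $r$, and for $p\ge2$ the constants are those of the unweighted martingale inequalities. For $k\ge3$ it fails: even with the total variation of $EY^p$, the best constant on a grid of side $n$ has order $n^{k-2}$. In every dimension the inequality holds for the maximum over a lower set if and only if the maximal points of the set form a junction tree. For weights depending only on the sum of the coordinates it holds, over all grids and shifts, if and only if $r^{-p}$ is $(k-1)$ times monotone.

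*AMS subject classifications.* Primary 60G48, 60E15; Secondary 60G42, 62G30.

*Key words and phrases.* Multiparameter submartingale, maximal inequality, martingale majorant, junction tree, rank order process.

**1. Introduction.** Let $Y$ be a nonnegative submartingale, let $r$ be positive and nondecreasing, and put $\Gamma(t)=EY(t)^p$. For one-dimensional time, Chow [4] and Birnbaum and Marshall [2] proved

$$P\Big(\sup_t \frac{|Y(t)|}{r(t)}\ge1\Big)\le C\int r^{-p}\,d\Gamma \tag{1.1}$$

with $C=1$. As a tool for weak convergence in weighted metrics, Rüschendorf [14, Lemma 2.3] states (1.1) for $k$-dimensional time, with $p=2$, $C=1$ and weights having nonnegative rectangle increments. He includes both martingales and positive submartingales. (The condition $EY=0$ listed there can only be meant for martingales.)

For martingales the statement is true apart from the value of $C$, by Shorack and Smythe [15]; cf. also Quang and Huan [13]. For submartingales the proof relies on $d\Gamma\ge0$, which already fails for the deterministic process $1\{t\ne0\}$ on $\{0,1\}^2$. Christofides and Serfling [5] consider multiply indexed submartingales, but their bounds use differences in a single coordinate. The validity of (1.1) itself for submartingales does not seem to have been examined.

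Our purpose is to find out when it is valid. The answer depends on the shape of the level sets of $r$, and in the plane it is positive even though $d\Gamma$ is a signed measure.

In Section 2 we reduce (1.1) to the construction of a dominating martingale. This disposes of square integrable martingales for all nondecreasing weights.

Section 3 contains the main result. For $p>1$ and a commuting filtration, the inequality holds on a lower set if and only if the set is *decomposable*. For $p\ge2$ the dominating martingale can then be chosen without any loss in the constant. Decomposability is the condition under which consistent marginals extend to a joint law in the theorem of Vorob'ev [16].

In Section 4 we obtain (1.1) for all nondecreasing weights in the plane, with a strong law of large numbers. We find the exact order of its failure for $k\ge3$, and we characterize the admissible functions of $t_1+\dots+t_k$. A comparable break between two and three parameters is known in optimal stopping [10].

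Section 5 treats continuous time and gives an application to the multivariate rank order process of [14].

**2. Martingale majorants.** Throughout, $k\ge2$, $p>1$ and $q=p/(p-1)$. The grid $T=\{0,\dots,n\}^k$, $n\ge1$, is ordered coordinatewise. We write $|t|=t_1+\dots+t_k$ and $[0,u]=\{t\in T:t\le u\}$. Let $(\mathfrak A_t)_{t\in T}$ be increasing $\sigma$-fields whose conditional expectations satisfy

$$E_sE_t=E_{s\wedge t}.\tag{2.1}$$

Every product of $k$ independent filtrations has this property. A *submartingale* will always be a nonnegative adapted process in $L^p$ with $E_sY(t)\ge Y(s)$ for $s\le t$.

For a function $g$ on $T$, extended by zero, put

$$\Delta g(t)=\sum_{e\in\{0,1\}^k}(-1)^{|e|}g(t-e),\qquad g[D]=\sum_{t\in D}\Delta g(t).$$

Thus $g[[0,u]]=g(u)$. A set $D$ is a *lower set* if $t\in D$ implies $[0,t]\subset D$. A *weight* is a nonincreasing function $w:T\to[0,\infty)$; it plays the part of $r^{-p}$. With $\Gamma=E|Y|^p$, the integral in (1.1) becomes

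$$\mathcal E_w(Y)=\sum_{t\in T}w(t)\Delta\Gamma(t).$$

Call $F\ge0$ a *majorant* of $Y$ for $w$ if $w(t)^{1/p}|Y(t)|\le E_tF$ for all $t$. Call $w$ *$K$-admissible* if, for every filtration satisfying (2.1), every submartingale has a majorant with

$$EF^p\le K\,\mathcal E_w(Y).\tag{2.2}$$

LEMMA 2.1. a) *If $Y$ has a majorant satisfying (2.2), then*

$$E\max_t w|Y|^p\le Kq^{kp}\,\mathcal E_w(Y),\qquad P\big(\max_t w|Y|^p\ge1\big)\le Kq^{(k-1)p}\,\mathcal E_w(Y).\tag{2.3}$$

b) *For fixed $Y$ and $K$, the weights for which such a majorant exists form a convex cone.*

PROOF. a) This is Cairoli's argument [3]. Let $E^i_j=E_{(n,\dots,j,\dots,n)}$, with $j$ in place $i$, and let $M_iF=\max_jE^i_jF$. By (2.1), $\max_tE_tF\le M_1\cdots M_kF$. Now apply Doob's inequalities successively.

b) Let $w=\sum c_mw_m$ with $c_m\ge0$, let $F_m$ be majorants for $w_m$, and put $F=(\sum c_mF_m^p)^{1/p}$. Jensen's inequality gives

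$$(E_tF)^p\ge\sum c_m(E_tF_m)^p\ge w(t)|Y(t)|^p,$$

and both sides of (2.2) are additive. □

Every weight is a nonnegative combination of the indicators of the lower sets $\{w\ge a\}$, $a>0$. Summation over level sets is familiar from the one-parameter theory; cf. [9].

THEOREM 2.2. *Let $p=2$ and let $Y$ be a square integrable martingale. For every $k$ and every weight, $Y$ has a majorant satisfying (2.2) with $K=1$.*

PROOF. By Lemma 2.1b we may take $w=1_D$. The operators $P_t=\prod_i(E^i_{t_i}-E^i_{t_i-1})$, with $E^i_{-1}=0$, are mutually orthogonal projections. Moreover $E_s=\sum_{t\le s}P_t$ and $\Delta Y(t)=P_tY(n,\dots,n)$. Hence $E(Y[D])^2=\Gamma[D]$, and $E_sY[D]=Y(s)$ for $s\in D$. Take $F=|Y[D]|$. □

EXAMPLE 2.3. The value $C=1$ in (1.1) is impossible even for martingales and $r=1$. Let independent fair Bernoulli variables $\xi_1,\xi_2$ generate the product filtration on $\{0,1\}^2$, and put $Y(t)=\frac23E_t(\xi_1+\xi_2)$. Then $P(\max Y\ge1)=\frac34$, while $EY(1,1)^2=\frac23$. An independent random sign, known at time $0$, makes the example centered.

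**3. Submartingales on lower sets.** A nonempty lower set $D$ is *decomposable* if its maximal points are the vertices of a tree in which, for all $i$ and $j$, the vertices $u$ with $u_i\ge j$ form a connected or empty set. Such a tree is called a junction tree.

For a connected set $\mathcal S$ of vertices put $D_{\mathcal S}=\bigcup_{v\in\mathcal S}[0,v]$. If $u\notin\mathcal S$ is adjacent to $u'\in\mathcal S$, every path from $u$ to $\mathcal S$ passes through $u'$. Therefore

$$u\wedge\bigvee\mathcal S=u\wedge u'.\tag{3.1}$$

It follows that $D_{\mathcal S}\cap[0,u]=[0,u\wedge u']$. Since $\Gamma$ is nondecreasing for a submartingale,

$$\Gamma[D_{\mathcal S\cup\{u\}}]=\Gamma[D_{\mathcal S}]+\Gamma(u)-\Gamma(u\wedge u')\ge\Gamma[D_{\mathcal S}].\tag{3.2}$$

The first lemma joins two majorants at exactly the cost appearing in (3.2).

LEMMA 3.1. *Let $p\ge2$. Let $X,X',Z$ be nonnegative elements of $L^p$, measurable with respect to $\mathfrak A_s,\mathfrak A_t,\mathfrak A_{s\wedge t}$ respectively. Suppose that $Z\le E_{s\wedge t}X$ and $Z\le E_{s\wedge t}X'$. Then there is an $F\ge0$ with*

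$$E_sF\ge X,\qquad E_tF\ge X',\qquad EF^p\le EX^p+EX'^p-EZ^p.\tag{3.3}$$

PROOF. Denote the last expression by $\kappa^p$. If $\kappa=0$, then $X=X'=0$, so assume $\kappa>0$.

Consider the pairs $(f,f')\in L^p(\mathfrak A_s)\times L^p(\mathfrak A_t)$ such that $f\le E_sF$ and $f'\le E_tF$ for some $F\ge0$ with $\|F\|_p\le\kappa$. They form a weakly closed convex set, since it is the difference of a weakly compact convex set and a closed convex cone. Suppose that $(X,X')$ is not in this set. The Hahn–Banach theorem then gives nonnegative $a\in L^q(\mathfrak A_s)$ and $b\in L^q(\mathfrak A_t)$ with

$$EaX+EbX'>\kappa\|a+b\|_q.$$

After a small perturbation, $a$ and $b$ are bounded and $b$ is bounded away from zero. After scaling, $E(a+b)^q=\kappa^p$. With $\Phi(y)=y^p/p$ and $\Psi(x)=x^q/q$, we thus reach a contradiction if we prove

$$EaX+EbX'\le E\Psi(a+b)+E\Phi(X)+E\Phi(X')-E\Phi(Z).\tag{3.4}$$

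Let $\pi$ be a regular conditional distribution of $b$ given $\mathfrak A_{s\wedge t}$. By (2.1) it is also one given $\mathfrak A_s$. For $x,y\ge0$ define the $\mathfrak A_{s\wedge t}$-measurable random functions

$$\psi(x)=\int\Psi(x+\beta)\,\pi(d\beta),\qquad \phi(y)=\sup_{x\ge0}\{xy-\psi(x)\}.$$

Since $-\psi(0)\le\phi\le\Phi$, all expectations below exist. From $aX\le\psi(a)+\phi(X)$ we get

$$EaX\le E\Psi(a+b)+E\phi(X).\tag{3.5}$$

The derivative $\phi'$ vanishes on $[0,\psi'(0)]$ and is the inverse of $\psi'$ beyond that interval. The function $z\mapsto z^{2-p}$ is convex because $p\ge2$. Hence, for $y=\psi'(x)$,

$$\psi''(x)=(q-1)\int\{(x+\beta)^{q-1}\}^{2-p}\pi(d\beta)\ge(q-1)y^{2-p}=1/\Phi''(y).$$

So $\phi''\le\Phi''$, and $\Phi-\phi$ is convex and nondecreasing on $[0,\infty)$. Its tangent at $Z$ has an $\mathfrak A_{s\wedge t}$-measurable slope in $[0,Z^{p-1}]$. Together with $E_{s\wedge t}X\ge Z$ this gives

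$$E\phi(X)\le E\Phi(X)-E\Phi(Z)+E\phi(Z).\tag{3.6}$$

Finally, Young's inequality gives $xX'\le\Psi(x+b)+\Phi(X')-bX'$. Apply $E_{s\wedge t}$, use $E_{s\wedge t}X'\ge Z$, and take the supremum over rational $x\ge0$. We obtain

$$E\phi(Z)\le E\Phi(X')-EbX'.\tag{3.7}$$

The sum of (3.5)–(3.7) is (3.4). □

For $p<2$ we use two martingales running in opposite directions along a path of the tree. The idea is that of the forward–backward decomposition of Lyons and Zheng [12].

LEMMA 3.2. *Let $p>1$, let $D$ be decomposable, and let $u^1,\dots,u^L$ be a path in its tree. There is a constant $C_p$, depending only on $p$, such that every submartingale satisfies*

$$E\max_lY(u^l)^p\le C_p\,\Gamma[D].$$

PROOF. Below, $C$ denotes constants depending only on $p$. Put $v^l=u^{l-1}\wedge u^l$ for $2\le l\le L$, and interpret $Y(v^1)$ and $Y(v^{L+1})$ as zero. Define

$$\alpha_l=Y(u^l)^p-Y(v^l)^p,\qquad \beta_l=Y(u^l)^p-Y(v^{l+1})^p,\qquad M=\max_lY(u^l)^p.$$

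By (3.2), $\gamma:=\sum E\alpha_l=\sum E\beta_l\le\Gamma[D]$. Also $Y(u^l)^p=\sum_{m\le l}\alpha_m-\sum_{m<l}\beta_m$, so that

$$M\le\max_l\Big|\sum_{m\le l}\alpha_m\Big|+2\max_l\Big|\sum_{m\ge l}\beta_m\Big|.\tag{3.8}$$

The $\alpha_l$ are adapted to $\mathfrak B_l=\mathfrak A_{u^1\vee\dots\vee u^l}$; let $\mathfrak B_0$ be trivial. By (2.1) and (3.1), $\bar\alpha_l=E(\alpha_l\mid\mathfrak B_{l-1})$ equals $E_{v^l}\alpha_l$ for $l\ge2$. Thus $\bar\alpha_l\ge0$ and $\sum E\bar\alpha_l=\gamma$.

Davis's inequality [6] bounds the expected maximal modulus of a martingale by an absolute constant times its expected square function. Applied to the differences $\alpha_l-\bar\alpha_l$, it gives

$$E\max_l\Big|\sum_{m\le l}\alpha_m\Big|\le C\gamma+CE\Big(\sum\alpha_l^2\Big)^{1/2}.\tag{3.9}$$

For $y,z\ge0$ we have

$$(y^{p/2}-z^{p/2})^2\le C\{y^p-z^p-pz^{p-1}(y-z)\}.$$

Indeed, by homogeneity it suffices to note that the ratio of the two sides is continuous for $y\ne z$ and stays bounded as $y/z$ tends to $1$ or $\infty$. Take $y=Y(u^l)$ and $z=Y(v^l)$, and write $d_l=y^{p/2}-z^{p/2}$. The submartingale property gives $Ez^{p-1}(y-z)\ge0$. Hence $\sum Ed_l^2\le C\gamma$.

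Since $|\alpha_l|\le2M^{1/2}|d_l|+d_l^2$, the Cauchy–Schwarz inequality yields

$$E\Big(\sum\alpha_l^2\Big)^{1/2}\le C(\gamma EM)^{1/2}+C\gamma.$$

The same estimates apply to the $\beta_l$ on reversing the path. By (3.8) and (3.9), $EM\le C\gamma+C(\gamma EM)^{1/2}$. As $EM$ is finite, $EM\le C\gamma$. □

The third lemma shows that nothing of this kind survives without decomposability.

LEMMA 3.3. *If a nonempty lower set $D$ is not decomposable, there is a deterministic nondecreasing $Y:T\to\{0,1\}$ with $\max_DY=1$ and $\Gamma[D]\le0$.*

PROOF. Associate with $t$ the set $S(t)=\{(i,j):1\le j\le t_i\}$. Call a set of pairs a *face* if it is contained in $S(u)$ for some $u\in D$. Form a graph on the pairs occurring in faces by joining two pairs when together they form a face.

By Theorem 3.4 of Beeri, Fagin, Maier and Yannakakis [1], the maximal faces have a junction tree if and only if every clique of this graph is a face and every cycle of length at least four has a chord. Consequently there is a set $W$ of $m$ pairs of one of two kinds:

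- a chordless cycle with $m\ge4$;
- a minimal clique which is not a face, in which case $m\ge3$.

For a nondecreasing $g:2^W\to\{0,1\}$ put $Y(t)=g(S(t)\cap W)$, so that $\Gamma=Y$. Write $g(S)=\sum_{A\subset S}\hat g(A)$, where $\hat g$ is the Möbius transform of $g$.

Let $t_A$ be the least point with $A\subset S(t_A)$. The function $1\{A\subset S(t)\}$ equals $1\{t\ge t_A\}$, and its $\Delta$ is the unit mass at $t_A$. The point $t_A$ belongs to $D$ exactly when $A$ is a face. Hence

$$\Gamma[D]=\sum_{A\subset W,\ A\text{ a face}}\hat g(A).$$

For the cycle take $g(S)=1\{S\ne\emptyset\}$. The nonempty faces in $W$ are $m$ points with $\hat g=1$ and $m$ edges with $\hat g=-1$. So $\Gamma[D]=0$.

For the clique take $g(S)=1\{\#S\ge m-2\}$. The faces in $W$ are its proper subsets. So

$$\Gamma[D]=g(W)-\hat g(W)=m-\binom m2\le0.$$

In both cases $g=1$ on some face, so $\max_DY=1$. □

Put $K_{k,p}=1$ for $p\ge2$ and $K_{k,p}=(k-1)C_p$ for $1<p<2$.

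THEOREM 3.4. *Let $k\ge2$ and $p>1$. For a nonempty lower set $D$ the following are equivalent.*

(i) *$D$ is decomposable.*

(ii) *$1_D$ is $K_{k,p}$-admissible.*

(iii) *There is a $C\in(0,\infty)$ such that $P(\max_DY\ge1)\le C\,\Gamma[D]$ for all submartingales.*

PROOF. Lemma 2.1 shows that (ii) implies (iii), and Lemma 3.3 shows that (iii) implies (i). Assume (i).

Let $p\ge2$. We grow a connected set $\mathcal S$ one vertex at a time and construct a majorant $F_{\mathcal S}$ for $1_{D_{\mathcal S}}$ with $EF_{\mathcal S}^p\le\Gamma[D_{\mathcal S}]$. For $\mathcal S=\{u\}$ take $Y(u)$.

Given $F_{\mathcal S}$, put $s=\bigvee\mathcal S$ and let $u\notin\mathcal S$ be adjacent to $u'\in\mathcal S$. By (3.1), $s\wedge u=u\wedge u'$, and this point lies in $D_{\mathcal S}$. Lemma 3.1 therefore applies with

$$t=u,\qquad X=E_sF_{\mathcal S},\qquad X'=Y(u),\qquad Z=Y(u\wedge u').$$

The resulting $F$ satisfies $E_vF\ge E_vF_{\mathcal S}\ge Y(v)$ for $v\in D_{\mathcal S}$. It also satisfies $E_vF\ge E_vY(u)\ge Y(v)$ for $v\le u$. By (3.2) and (3.3), $EF^p\le\Gamma[D_{\mathcal S\cup\{u\}}]$. This completes the induction.

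Let $p<2$. If $u$ is a leaf with neighbour $u'$, then $u\wedge u'\ne u$, because both points are maximal. By (3.1), applied to the set of all other vertices, $u$ is the only vertex maximizing some coordinate. The tree thus has at most $k$ leaves and is covered by at most $k-1$ paths. The maximum $F$ of $Y$ over the vertices is a majorant, and Lemma 3.2 gives $EF^p\le(k-1)C_p\Gamma[D]$. □

REMARK 3.1.

a) For $p=2$ the variable in Lemma 3.1 is explicit:

$$F=\big(X+X'-\min(E_{s\wedge t}X,\,E_{s\wedge t}X')\big)^+.$$

b) The constant $K=1$ is impossible for $1<p<2$. Let $D=\{0,1\}^2\setminus\{(1,1)\}$. Let $a,b$ be independent and uniform on $\{1,2\}$, generating the product filtration. Put $F_0=(a+b)^{q-1}$ and $Y(t)=E_tF_0$. Any majorant for $1_D$ has $E(a+b)F\ge E(a+b)F_0$, so $EF^p\ge EF_0^p$ by Hölder's inequality.

Now let $J(x,y)=\frac12(x^p+y^p)-(\frac{x+y}2)^p$ and $(x,y,z)=(2^{q-1},3^{q-1},4^{q-1})$. Then

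$$EF_0^p-\Gamma[D]=\tfrac12J(x,y)+\tfrac12J(y,z)-J\big(\tfrac{x+y}2,\tfrac{y+z}2\big)>0.$$

Indeed, the Hessian of $J$ is positive definite on $\{0<x<y\}$, because $x^{2-p}$ is strictly concave. This role of $1/\Phi''$ is known from Latała and Oleszkiewicz [11].

**4. General weights.** In the plane, order the maximal points of a lower set by increasing first coordinate. The second coordinate then decreases, so the resulting path is a junction tree. Thus every nonempty planar lower set is decomposable.

THEOREM 4.1. *Let $p>1$. Every nonnegative combination of indicators of decomposable sets is $K_{k,p}$-admissible. In particular, for $k=2$, every weight and every submartingale satisfy (2.3), and*

$$E\max_tw(t)Y(t)^p\le K_{2,p}\,q^{2p}\sum_tw(t)\Delta\Gamma(t).\tag{4.1}$$

*For $p\ge2$ the constant in (4.1) is $q^{2p}$, and no smaller constant serves for all grids and filtrations.*

PROOF. Combine Theorem 3.4 with Lemma 2.1. For the last assertion take $w=1$ and $Y(t)=Y_1(t_1)Y_2(t_2)$. Here $Y_1,Y_2$ are independent nonnegative martingales which nearly attain Doob's constant $q^p$; such martingales exist by [8]. □

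COROLLARY 4.2. *Let $p>1$ and let $Y$ be a submartingale on $\mathbb N_0^2$ with a filtration satisfying (2.1). Let $r>0$ be nondecreasing, with $r(t)\to\infty$ as $|t|\to\infty$. If $\sum r^{-p}|\Delta\Gamma|<\infty$, then $Y(t)/r(t)\to0$ a.s. as $|t|\to\infty$.*

PROOF. The weight $\min(r^{-p},a)$ equals $r^{-p}$ outside a finite set. So (4.1) bounds $E\limsup(Y/r)^p$ by a constant times $\sum\min(r^{-p},a)|\Delta\Gamma|$. Let $a\downarrow0$. □

REMARK 4.1.

a) Let $k=2$ and $p\ge2$. Since $K=1$, on each individual filtration the best constant in (1.1), over all weights and submartingales, equals the best constant for martingales and $r=1$.

b) The results apply to the norm of a two-parameter martingale with values in any separable Banach space.

c) The condition $p>1$ is necessary, as is well known. The product of two independent double-or-nothing martingales started at $1$ reaches $2^n$ on $\{0,\dots,n\}^2$ with probability $(n+2)2^{-n-1}$.

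For $k\ge3$, Lemma 3.3 exploits cancellation in $\Delta\Gamma$. The next theorem shows that removing the cancellation does not restore the inequality.

THEOREM 4.3. *Let $k\ge3$ and $p>1$. Let $B_n$ be the least constant such that*

$$P\big(\max_twY^p\ge1\big)\le B_n\sum_tw|\Delta\Gamma|$$

*for all weights and submartingales on $\{0,\dots,n\}^k$. Then*

$$\frac{n^{k-2}}{k!}\le B_n\le K_{2,p}\,q^p(n+1)^{k-2}.\tag{4.2}$$

*The lower bound persists if one requires a product filtration, $\Delta\Gamma\ge0$, and $w=r^{-p}$ with $1\le r<\infty$ and $\Delta r\ge0$.*

PROOF. Fix $t_3,\dots,t_k$ and apply the second inequality of (2.3) to the resulting planar submartingale. Its double difference of $\Gamma$ at $t$ is the sum of $\Delta\Gamma(s)$ over those $s\le t$ with $(s_1,s_2)=(t_1,t_2)$. For these $s$ we have $w(t)\le w(s)$. Each of the $(n+1)^{k-2}$ planes therefore contributes at most $K_{2,p}q^p\sum w|\Delta\Gamma|$.

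For the lower bound, let $\xi$ be uniform on the $N=\binom{n+k-1}{k-1}$ points with $|t|=n$. Put $\mathfrak A_t=\sigma(\xi)$ for all $t$; this is a product filtration with $k-1$ trivial factors. Let

$$g(t)=\#\{u\le t:|u|=n+1\},$$

which is zero for $|t|\le n$ and at least one otherwise. Define

$$Y(t)^p=\frac{|t|-1\{|t|=n\}}N+1\{t=\xi\}+g(t),\qquad r=1+Ag,\quad A>0.$$

Every path of $Y$ is nondecreasing, so $Y$ is a submartingale. Moreover $Y(\xi)\ge1=r(\xi)$.

On the other hand, $\Gamma(t)=|t|/N+g(t)$. Thus $\Delta\Gamma$ has mass $1/N$ at each of the $kn$ nonzero points of the coordinate axes, and mass $1$ at each point with $|t|=n+1$. Both $\Delta\Gamma$ and $\Delta r$ are nonnegative. As $A\to\infty$, the sum $\sum r^{-p}\Delta\Gamma$ tends to $kn/N$. Hence $B_n\ge N/(kn)\ge n^{k-2}/k!$. □

Theorem 4.1 nevertheless applies to many weights whose level sets are not decomposable. For functions of $|t|$ it gives the exact answer. Write $\delta h(x)=h(x)-h(x+1)$.

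THEOREM 4.4. *Let $p>1$ and let $h:\mathbb Z\to[0,\infty)$ be nonincreasing. Consider the weights $w(t)=h(|t|-a)$, for all $a\in\mathbb Z$ and on all grids $\{0,\dots,n\}^k$.*

a) *If $\delta^{k-1}h\ge0$, all these weights are $K_{k,p}$-admissible.*

b) *Otherwise one of them has $\mathcal E_w(Y)<0$ for a deterministic submartingale, so that (1.1) fails for every $C>0$.*

PROOF. a) Since $h$ has a limit at $+\infty$, $\delta^jh(x)\to0$ as $x\to+\infty$ for every $j\ge1$. Repeated summation of nonnegative terms gives the discrete form of Williamson's representation [17],

$$h(x)=h(\infty)+\sum_{y\ge x}\binom{y-x+k-2}{k-2}\delta^{k-1}h(y).$$

For an integer $c$, the function $\binom{c-|t|+k-2}{k-2}1\{|t|\le c\}$ counts the $(z_3,\dots,z_k)\in\mathbb N_0^{k-2}$ for which

$$t_3\le z_3,\ \dots,\ t_k\le z_k,\qquad t_1+t_2\le c-z_3-\dots-z_k.$$

For fixed $z$ these inequalities define the product of a planar lower set and a box, which is empty or decomposable. The grid has only finitely many subsets, so Theorem 4.1 applies.

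b) Let $\delta^{k-1}h(x)<0$. For $m\ge1$ take $n=m+k$, $a=m-x$ and $Y(t)=1\{|t|\ge m\}$. On $\mathbb N_0^k$, the function $\Delta Y$ vanishes for $|t|\ge m+k$. By Vandermonde's convolution,

$$\sum_t\Delta Y(t)z^{|t|}=(1-z)^k\sum_{l\ge m}\binom{l+k-1}{k-1}z^l=z^m\sum_{j=0}^{k-1}\binom{m+j-1}{j}(1-z)^j.$$

Replacing $z^l$ by $h(l-a)$ in this polynomial gives

$$\mathcal E_w(Y)=\sum_{j=0}^{k-1}\binom{m+j-1}{j}\delta^jh(x).$$

The last term dominates as $m\to\infty$, so the sum is eventually negative. □

REMARK 4.2.

a) If $\delta^kh\ge0$, the weight is a mixture of indicators of boxes, and Cairoli's inequality suffices. Theorem 4.4 says that exactly one order of monotonicity can be saved. After a logarithmic change of time, functions of $|t|$ become functions of $t_1\cdots t_k$, the type of weight used in [14].

b) Two questions are left open. We have not found the best constant for $1<p<2$. For $k\ge3$ we also do not know a description of all weights that are admissible with a constant independent of the grid.

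**5. Continuous time and the rank order process.** We return to the setting of [14].

THEOREM 5.1. *Let $Y$ be a separable process on $[0,1]^k$ whose filtration satisfies (2.1). Suppose that either $k=2$, $p>1$ and $Y$ is a submartingale, or $p=2$ and $Y$ is a square integrable martingale. Let $E|Y(t)|^p=\gamma([0,t])$ for a finite signed measure $\gamma$. If $r\ge0$ is continuous and nondecreasing and $\int r^{-p}d|\gamma|<\infty$, then, with $0/0=0$,*

$$E\sup_t\frac{|Y(t)|^p}{r(t)^p}\le K_{k,p}\,q^{kp}\int r^{-p}\,d\gamma.\tag{5.1}$$

PROOF. Suppose first that $r>0$. Choose increasing finite grids $G_m^k$, with $0,1\in G_m$, whose union is dense and contains a separating set. Let $\lceil s\rceil_m$ be the least grid point above $s$. The sum $\sum r^{-p}\Delta\Gamma$ over the grid equals $\int r(\lceil s\rceil_m)^{-p}\gamma(ds)$, which converges to $\int r^{-p}d\gamma$. Theorems 2.2 and 4.1, monotone convergence and separability give (5.1). In general, apply this to $r+\eta$ and let $\eta\downarrow0$. □

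For submartingales with $k\ge3$ there is no such theorem. In the example of Theorem 4.3, rescale the grid to $[0,1]^k$, extend $Y$ as a right continuous step process, and interpolate $r$ multilinearly. This leaves the integral unchanged and gives a continuous $r$ with nonnegative rectangle increments. Adding an arbitrarily small positive injective function of $\xi$ to $Y^p$ also makes the natural filtration a product filtration, as required in [14].

Finally, the martingale method is applied in [14] only to one-dimensional observations; see Remark 3.2a there. Under independence, Theorem 2.2 gives a corresponding bound for the rank order process in every dimension.

Let $R_i^j$ be the rank of the $i$th component of the $j$th among $N\ge2$ observations in $\mathbb R^d$, and put $R_0^j=j$. Let $Q=[0,\frac12]^{d+1}$ and $G=Q\cap N^{-1}\mathbb Z^{d+1}$. For $t\in G$ the sequential rank order process is

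$$L(t)=N^{-1/2}\sum_{j=1}^N\Big\{\prod_{i=0}^d1\{R_i^j\le Nt_i\}-\prod_{i=0}^dt_i\Big\}.$$

THEOREM 5.2. *Let the observations be i.i.d. with independent, continuously distributed components. There is a constant $C_d$, depending only on $d$, such that for every positive nondecreasing $r$ on $Q$,*

$$E\max_{t\in G}\frac{L(t)^2}{r(t)^2}\le C_d\int_Qr^{-2}(t)\,dt.\tag{5.2}$$

PROOF. After a random relabelling of the observations, $R_0,\dots,R_d$ are independent uniform permutations. Expanding the product as in Deheuvels [7], we have

$$L(t)=\sum_{\#A\ge2}L_A(t_A)\prod_{i\notin A}t_i,\qquad L_A(t_A)=N^{-1/2}\sum_j\prod_{i\in A}\big(1\{R_i^j\le Nt_i\}-t_i\big),$$

where $A\subset\{0,\dots,d\}$. The terms with $\#A=1$ vanish on $G$.

Let the $i$th filtration reveal successively which labels have rank $1,2,\dots$ in $R_i$. Then $(1\{R_i^j\le Nt_i\}-t_i)/(1-t_i)$ is a martingale in $t_i$ for each $j$. Hence $Y_A=L_A/\prod_{i\in A}(1-t_i)$ is a martingale for the product filtration.

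For distinct labels the indicators have covariance $-t_i(1-t_i)/(N-1)$. Therefore

$$EY_A^2=\theta\prod_{i\in A}\frac{t_i}{1-t_i},\qquad \theta=1+(N-1)(1-N)^{-\#A}\le2.$$

Thus $\Delta EY_A^2\le2(4/N)^{\#A}$, and it vanishes if some $t_i$, $i\in A$, is zero.

Let $w_A(t_A)$ be the integral of $r^{-2}$ over the remaining coordinates. Monotonicity gives $r(t)^{-2}\prod_{i\notin A}t_i^2\le w_A(t_A)$ and

$$\mathcal E_{w_A}(Y_A)\le2\cdot4^{\#A}\int_Qr^{-2}\,dt.$$

Since $|L_A|\le|Y_A|$, Theorem 2.2 and Lemma 2.1a, summed over $A$, prove (5.2). □
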